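# Sharp Switching Gains for Invariant Ellipsoids of Sliding Mode Multi-Agent Teams on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-theoretic sliding mode designs for leader-follower teams confine the sliding variable to ellipsoids of a weighted Euclidean norm. This letter determines the switching gain that such ellipsoids require. The setting is linear-plus-signum feedback with bounded matched uncertainty, on a directed graph in which the leader reaches every follower. Every gain above the uncertainty bound produces sliding, but invariant ellipsoids certify all these gains if and only if each strongly connected component is detail-balanced. In general, some norm has all its small ellipsoids invariant once the gain exceeds $2\bar\tau-1$ times the bound, where $\bar\tau$ is the largest mean hitting time of the leader. This factor is attained on a large class of graphs. Ellipsoids of all sizes can also be made invariant. However, on the unit-weight directed ring with $N\ge4$ followers, one of them pinned, this requires a factor of exact order $4^N$, against $3$ for small ellipsoids.

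## I. Introduction

Sliding mode control (SMC) lets a team track a leader whose input is unknown. Each follower switches on the sign of its neighborhood error, with a gain chosen to dominate the uncertainty [2]. Since chattering grows with this gain, the smallest value that a design method can justify is of direct interest.

When a neural network compensates part of the uncertainty, the state must also stay in the region where the approximation is valid. Set-theoretic control addresses this with a restricted potential, a barrier function of a weighted norm $\|r\|_P$ [3]. Chaudhari, Nath and Bera [1] combine such a potential with SMC and a deep neural network (DNN) on a directed graph. Their analysis needs a single matrix $P$ for which both the linear and the switching feedback dissipate $\|r\|_P$. This raises the question studied here: on which graphs does such a matrix exist, and at what switching gain?

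On undirected graphs, the inverse of the pinned Laplacian works for every gain above the uncertainty bound [2]. Detail balance is a familiar way to carry symmetric arguments over to some directed graphs [4]. On general directed graphs, a diagonal weight handles linear feedback [5] and remains a standard tool [6]. For switching feedback, Utkin [7] gives a diagonal dominance test that a quadratic form may or may not pass.

Convergence can also be proved with other functions, such as weighted sums of absolute values [8] or maxima [9], [10]; see [11] for high-order sliding modes in networks. Such results do not supply an ellipsoid. Limits on simple Lyapunov functions are known for switched linear systems [12]. We are not aware of an earlier existence theorem, or of gain lower bounds, for quadratic certificates of the signum protocol on general directed graphs.

For graphs in which the leader reaches every follower, this letter makes three contributions. Gains are measured in units of the uncertainty bound.

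1. A norm whose ellipsoids are all invariant exists for a finite gain. For small ellipsoids, any gain above $2\bar\tau-1$ suffices, and this bound is sharp. With unit weights and at most two in-neighbors per follower, the worst case for small ellipsoids has order $2^N$.
2. Ellipsoids cost no extra gain exactly when every strongly connected component is detail-balanced.
3. On the unit-weight directed ring with one follower pinned by a fixed weight $b$, invariance of ellipsoids of all sizes requires a gain of exact order $(2+2/b)^N$.

*Notation.* The vector of ones is $\mathbf 1$, the coordinate vectors are $\mathbf e_j$, and $\|r\|_P=(r^\top Pr)^{1/2}$. The symbols $\succ,\succeq$ refer to definiteness, while $>,\ge$ are entrywise. The set $\operatorname{Sgn}(r)$ consists of all $s\in[-1,1]^N$ with $s_ir_i=|r_i|$. For a square matrix $C$, put

$$R_j(C)=\sum_{k\ne j}|C_{jk}|,\qquad m_j(C)=C_{jj}-R_j(C),\qquad g(C)=\max_j\frac{C_{jj}+R_j(C)}{m_j(C)},$$

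with $g(C)=\infty$ unless every $m_j(C)>0$. Each $m_j$ is superadditive. The function $g\ge1$ is unchanged by positive row scaling and is continuous where it is finite. If $g(C)<\infty$, then $C$ is nonsingular.

## II. Mathematical Preliminaries

Follower $i$ listens to follower $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$, and to the leader with weight $b_i\ge0$. It is *pinned* if $b_i>0$. Two followers are *adjacent* if either listens to the other with positive weight. With $A=[a_{ij}]$, $d_i=\sum_ja_{ij}$, $D=\operatorname{diag}(d_i)$ and $B=\operatorname{diag}(b_i)$, the pinned Laplacian is $H=D+B-A$. The following assumption holds throughout.

**Assumption 1.** Every follower is reached by a directed path from the leader.

Then $H$ is a nonsingular M-matrix, with these standard properties.

**Lemma 1** ([13, Ch. 6], [5]). Every principal submatrix of $H$ has an entrywise nonnegative inverse. The matrix $G=H^{-1}$ has $G_{jk}>0$ whenever $j$ and $k$ lie in the same strongly connected component. There is a diagonal $P_0\succ0$ with $P_0H+H^\top P_0\succ0$.

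Define

$$\tau=H^{-1}(D+B)\mathbf 1,\qquad \bar\tau=\max_i\tau_i. \tag{1}$$

Thus $\tau_i$ is the mean number of steps needed to hit the leader by a walk that starts at $i$ and picks in-neighbors in proportion to their weights. When $D+B=I$, $\tau$ is the vector $q$ of [1].

We also use Kron reduction [14]. Let $S$ be a nonempty set of followers with complement $T$. Let $\Phi\in\mathbb R^{N\times|S|}$ equal $I$ on the rows in $S$ and $-H_{TT}^{-1}H_{TS}$ on the rows in $T$. Then $\Phi\ge0$, and $H\mathbf 1\ge0$ gives $\Phi\mathbf 1\le\mathbf 1$. The rows of $H\Phi$ in $T$ vanish, and those in $S$ form

$$H^{[S]}=H_{SS}-H_{ST}H_{TT}^{-1}H_{TS}=(G_{SS})^{-1}. \tag{2}$$

It follows that $H^{[S]}\le H_{SS}$ and $H^{[S]}\mathbf 1\ge0$. Being nonsingular, $H^{[S]}$ is the pinned Laplacian of a team on $S$ that satisfies Assumption 1.

**Definition 1.** A strongly connected component $S$ of the follower graph is *detail-balanced* if there are $\xi_i>0$ with $\xi_ia_{ij}=\xi_ja_{ji}$ for all $i,j\in S$.

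## III. Multi-agent System Dynamics

As in [1], follower $i$ is a chain of $M$ integrators ending in $\dot x_i^M=f_i+u_i+\omega_i$, and the leader ends in $\dot x_0^M=f_0$. The synchronization errors are $e^m=-H(x^m-x_0^m\mathbf 1)$. The sliding variable is $r=e^M+\sum_{m<M}\lambda_me^m$, with Hurwitz coefficients $\lambda_m$. Writing $\eta=\sum_{m<M}\lambda_me^{m+1}$ gives

$$\dot r=\eta-H(f+u+\omega-f_0\mathbf 1).$$

The control has the form $u=\gamma_1r+\gamma_2\operatorname{sgn}(r)+v$, where $\gamma_1,\gamma_2>0$ and $v$ collects the feedforward and DNN terms. With the residual uncertainty $w=f+v+\omega-f_0\mathbf 1-H^{-1}\eta$, we obtain the model studied in this letter:

$$\dot r=-H(\gamma_1r+\gamma_2s+w),\qquad s\in\operatorname{Sgn}(r),\quad \|w\|_\infty\le\bar w. \tag{3}$$

Only the bound $\bar w>0$ is assumed known. A solution is an absolutely continuous function that satisfies (3) almost everywhere for some measurable $s$ and $w$. The relative switching gain is $\Gamma=\gamma_2/\bar w$.

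**Definition 2.** A matrix $P\succ0$ is *globally admissible* if $\|r(t)\|_P$ is nonincreasing along every solution of (3). It is *locally admissible* if this holds for all solutions starting in some neighborhood of the origin. The infima of the values of $\Gamma$ for which such matrices exist are denoted by $\Gamma_{\rm glob}$ and $\Gamma_{\rm loc}$.

Admissibility means that the ellipsoids $\Omega_\mu=\{r:\|r\|_P<\mu\}$ are forward invariant for all $\mu$, or for all small $\mu$, respectively. Equivalently, restricted potentials on these ellipsoids do not increase along solutions.

Sliding itself has threshold $1$. This follows from the standard maximum argument [9], [10], which we include for comparison.

**Proposition 1.** If $\Gamma>1$, then $\|H^{-1}r\|_\infty$ decreases at rate at least $\gamma_2-\bar w$ until it reaches zero. If $\Gamma<1$, then (3) has a nonzero constant solution.

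*Proof:* See Appendix I. ∎

## IV. Gain Design

We first reduce admissibility to matrix conditions. The next lemma is a version of Utkin's test [7] with uncertainty.

**Lemma 2.** Let $P$ be symmetric and $C=PH$.

(a) If $P$ is locally admissible, then $g(C)\le\Gamma$. If it is globally admissible, then also $C+C^\top\succeq0$.

(b) If $g(C)<\Gamma$, then $P\succ0$ and $P$ is locally admissible. If also $C+C^\top\succeq0$, then $P$ is globally admissible.

*Proof:* See Appendix I. ∎

The thresholds therefore depend only on the graph:

$$\Gamma_{\rm loc}=\inf_{P=P^\top}g(PH),\qquad \Gamma_{\rm glob}=\inf_{\substack{P=P^\top\\ PH+H^\top P\succeq0}}g(PH). \tag{4}$$

For every diagonal $P\succ0$,

$$g(PH)=1+2\max_i\frac{d_i}{b_i}, \tag{5}$$

where $d_i/0=\infty$. Hence a diagonal weight, such as the one in [1], is admissible at no gain unless every follower is pinned.

The following lemma provides lower bounds that cover all weights.

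**Lemma 3.** (a) Let $N\ge2$ and $0<\theta<1$. Then $\Gamma_{\rm loc}\ge(1+\theta)/(1-\theta)$ if and only if there is a nonzero skew-symmetric $K$ such that

$$(HK)_{jj}\ge\theta\,|(HK)_{jk}|\qquad\text{for all }j\ne k. \tag{6}$$

(b) For every nonempty $S$, $\Gamma_{\rm loc}(H^{[S]})\le\Gamma_{\rm loc}(H)$.

*Proof:* See Appendix II. ∎

**Theorem 1.** Consider (3) under Assumption 1.

(a) On every graph, $\Gamma_{\rm glob}<\infty$ and

$$\Gamma_{\rm loc}\le2\bar\tau-1. \tag{7}$$

(b) Suppose that no two followers listen to each other and no three are pairwise adjacent. Then

$$1+2\min_i\frac{d_i}{b_i}\le\Gamma_{\rm loc}\le\Gamma_{\rm glob}\le1+2\max_i\frac{d_i}{b_i}. \tag{8}$$

If moreover $d_i/b_i$ is the same for all $i$, both thresholds equal $2\bar\tau-1$.

*Proof:* See Appendix III. ∎

The weight behind (7) is obtained by Gaussian elimination in a greedy order. The next result shows that large thresholds also occur without small link weights.

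**Corollary 1.** Consider teams of $N\ge4$ followers with unit weights, in which each follower has at most two in-neighbors, counting the leader. The largest value of $\Gamma_{\rm loc}$ among these teams lies between $2^{N-2}-1$ and $2^{N+2}$.

*Proof:* See Appendix IV. ∎

We next identify the graphs on which ellipsoids lose nothing against Proposition 1.

**Theorem 2.** Under Assumption 1, the following are equivalent:

(i) $\Gamma_{\rm loc}=1$;

(ii) $\Gamma_{\rm glob}=1$;

(iii) every strongly connected component of the follower graph is detail-balanced.

*Proof:* See Appendix V. ∎

On other graphs the two thresholds can be far apart.

**Theorem 3.** Let $N\ge4$ followers form a directed ring in which $i$ listens to $i-1$, and $1$ listens to $N$, with unit weights. Let only follower $1$ be pinned, with weight $b>0$, and put $\beta=2+2/b$. There are $c_1,c_2>0$, depending only on $b$, such that:

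(a) $\Gamma_{\rm loc}=1+2/b$;

(b) every matrix that is locally admissible at gain $\Gamma$ has condition number at least $c_1\beta^N/\Gamma$;

(c) $c_1\beta^N\le\Gamma_{\rm glob}\le c_2\beta^N$.

*Proof:* See Appendix VI. ∎

**Remark 1.** Rescaling $r$ shows that increasing $\gamma_1$ is equivalent to increasing $\mu$. Thus $\Gamma_{\rm glob}$ also governs a fixed set $\Omega_\mu$, if one pair $(P,\gamma_2)$ must make the potential nonincreasing there for all large $\gamma_1$. The gain conditions of [1] have this form. Making just one level set invariant is easier, since $P_0$ and a large $\gamma_1$ suffice.

**Remark 2.** The lower bounds are not caused by including $\eta$ in $w$. Suppose that $f$, $f_0$ and the DNN terms vanish, and take the feedforward $v=(D+B)^{-1}\eta$ of [1]. Every value of $r$ occurs at a state with $e^2=\dots=e^M=0$, where $\eta=0$ and $w=\omega$. The proof of Lemma 2(a) uses only the derivative at one instant, so it applies to agents of every order.

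## V. Examples

Consider two followers in a chain with unit weights, so that

$$H=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.$$

The weight used in [1] is $P=\operatorname{diag}(1,1/2)$. On the positive quadrant, $r^\top PH\operatorname{sgn}(r)=r_1$. This is not bounded below by a positive multiple of $\|r\|_P$, as the estimate in [1, Appendix I] requires. For $w=(\bar w,-\bar w)^\top$ and $r_1\downarrow0$,

$$\tfrac12\tfrac{d}{dt}\|r\|_P^2\to\bar wr_2-\tfrac12\gamma_1r_2^2.$$

So no $\Omega_\mu$ with $0<\mu<\sqrt2\,\bar w/\gamma_1$ is invariant for (3), however large $\gamma_2$ is. A non-diagonal weight repairs this. For $p>2$,

$$P=\begin{bmatrix}p&1\\1&1\end{bmatrix}\quad\text{gives}\quad PH=\begin{bmatrix}p-1&1\\0&1\end{bmatrix},$$

and this $P$ is globally admissible whenever $\Gamma>p/(p-2)$.

The table lists the thresholds for $N\ge4$ followers with unit link weights and pinning weight $b$. Sliding has threshold $1$ in every row.

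| Follower graph | Pinned | Diagonal $P$ | $\Gamma_{\rm loc}$ | $\Gamma_{\rm glob}$ |
|---|---|---|---|---|
| Directed path | first | $\infty$ | $1$ | $1$ |
| Undirected ring | one | $\infty$ | $1$ | $1$ |
| Directed ring | all | $1+2/b$ | $1+2/b$ | $1+2/b$ |
| Directed ring | one | $\infty$ | $1+2/b$ | $\Theta((2+2/b)^N)$ |

For $b=1$, adding the single link that closes a path into a ring raises $\Gamma_{\rm glob}$ from $1$ to order $4^N$.

## VI. Conclusion

For the sliding dynamics with bounded matched uncertainty, invariant ellipsoids exist on every directed graph in which the leader reaches all followers. They match the true gain threshold exactly under componentwise detail balance, and they can otherwise require an exponentially larger gain. This cost comes from the ellipsoidal shape: a restricted potential of $\|H^{-1}r\|_\infty$ needs only $\Gamma>1$. The results concern model (3), and they do not decide whether an adaptive law that enlarges $w$ near the barrier can enforce confinement. Determining the worst-case order of $\Gamma_{\rm glob}$ over graphs of bounded degree is left for future work.

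## Appendix I. Proofs of Proposition 1 and Lemma 2

*Proposition 1.* Put $z=H^{-1}r$ and $V=\|z\|_\infty$. Take a time at which (3) holds, $z$ and $V$ are differentiable, and $V>0$. By symmetry, assume that $z_i=V$ for some $i$, and choose such an $i$ nearest to the leader. This follower is pinned or listens to some $j$ with $z_j<V$. Hence

$$r_i=b_iz_i+\sum_ja_{ij}(z_i-z_j)>0.$$

The nonnegative function $V-z_i$ vanishes at this time, so $\dot V=\dot z_i\le-\gamma_2+\bar w$.

If $\Gamma<1$, take $w=-\bar w\mathbf 1$ and $r=\gamma_1^{-1}(\bar w-\gamma_2)\mathbf 1$. ∎

*Lemma 2.* Along solutions,

$$\tfrac12\tfrac d{dt}\|r\|_P^2=-\gamma_1r^\top Cr-\gamma_2r^\top Cs-r^\top Cw. \tag{9}$$

(a) Let $r$ have no zero entry. For each constant $w$, a classical local solution starts at $r$. Choosing the worst $w$ in (9) shows that, in the region of admissibility,

$$\gamma_1r^\top Cr+\gamma_2r^\top C\operatorname{sgn}(r)\ge\bar w\|C^\top r\|_1. \tag{10}$$

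Replace $r$ by $tr$, divide by $t$, and let $t\downarrow0$. This removes the first term. Next let $r\to\mathbf e_j$ within an orthant whose signs satisfy $s_j=1$ and $C_{jk}s_k=-|C_{jk}|$ for $k\ne j$. We obtain

$$\Gamma m_j(C)\ge|C_{jj}|+R_j(C).$$

The right side is positive because $C$ is nonsingular. Hence $g(C)\le\Gamma$. In the global case, dividing by $t^2$ instead and letting $t\to\infty$ gives $C+C^\top\succeq0$.

(b) For $t\ge0$, we have $m_j((P+tI)H)\ge m_j(C)+tb_j>0$. Thus $P+tI$ is nonsingular for all $t\ge0$, which proves $P\succ0$. Moreover,

$$r^\top Cs\ge\sum_jm_j(C)|r_j|,\qquad |r^\top Cw|\le\bar w\,g(C)\sum_jm_j(C)|r_j|.$$

So (9) is at most $-\gamma_1r^\top Cr-c\|r\|_1$ for some $c>0$. This is negative for small $r\ne0$, and for all $r\ne0$ if $C+C^\top\succeq0$. ∎

## Appendix II. Proof of Lemma 3

(a) By (4), $\Gamma_{\rm loc}\ge(1+\theta)/(1-\theta)$ holds exactly when the subspace $\{PH:P=P^\top\}$ misses the open convex cone

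$$\mathcal C=\{C:R_j(C)<\theta C_{jj}\text{ for all }j\}.$$

By separation in the trace inner product, this holds exactly when some $Y\ne0$ is orthogonal to the subspace and nonnegative on $\mathcal C$.

Orthogonality means that $HY^\top$ is skew-symmetric, that is, $Y=HK$ with $K$ skew-symmetric. Nonnegativity on $\mathcal C$ means that $Y_{jj}\ge\theta\max_{k\ne j}|Y_{jk}|$ for every $j$. This is (6).

(b) Let $P$ be symmetric, $C=PH$ and $g(C)<\infty$. Since $H\Phi$ vanishes on $T$, the matrix $C'=P_{SS}H^{[S]}$ consists of the rows of $C\Phi$ in $S$:

$$C'_{jk}=C_{jk}+\sum_{l\in T}C_{jl}\Phi_{lk}.$$

Put $\delta_j=\sum_{l\in T}|C_{jl}|\Phi_{lj}$. From $\Phi\ge0$ and $\Phi\mathbf 1\le\mathbf 1$,

$$C'_{jj}\ge C_{jj}-\delta_j,\qquad R_j(C')\le R_j(C)-\delta_j.$$

Since $0\le\delta_j\le R_j(C)<C_{jj}$, it follows that $R_j(C')/C'_{jj}\le R_j(C)/C_{jj}$. Hence $g(C')\le g(C)$, and (4) applies. ∎

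## Appendix III. Proof of Theorem 1

(a) Fix any ordering of the followers and put $S_j=\{j,\dots,N\}$. Gaussian elimination gives a unit lower triangular $F$ such that $U=FH$ is upper triangular. Row $j$ of $U$ is row $j$ of $H^{[S_j]}$, padded with zeros.

Let $\Xi=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^N)$, and let $E$ be the strictly lower triangular part of $\Xi F$. Then $P=\Xi F+E^\top$ is symmetric. Row $j$ of $E^\top$ is $O(\varepsilon^{j+1})$, so

$$\Xi^{-1}PH=U+\Xi^{-1}E^\top H\to U\qquad(\varepsilon\downarrow0).$$

Consequently, for every ordering,

$$\Gamma_{\rm loc}\le g(U). \tag{11}$$

We now choose the ordering. For a nonempty set $S$, let $\kappa=\max_{j\in S}(H^{[S]}\mathbf 1)_j/H_{jj}$. By (1), (2) and $G\ge0$,

$$\mathbf 1=G_{SS}H^{[S]}\mathbf 1\le\kappa\,G_{SS}(D+B)_{SS}\mathbf 1\le\kappa\bar\tau\mathbf 1.$$

Thus some $j\in S$ satisfies

$$m_j(H^{[S]})=(H^{[S]}\mathbf 1)_j\ge H_{jj}/\bar\tau\ge H^{[S]}_{jj}/\bar\tau.$$

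Start with all followers, place such a $j$ next in the ordering, delete it from $S$, and repeat. Then $m_j(U)\ge U_{jj}/\bar\tau>0$ for all $j$. Therefore

$$g(U)=\max_j\frac{2U_{jj}}{m_j(U)}-1\le2\bar\tau-1,$$

which proves (7).

Next take a symmetric $P_1$ with $g(P_1H)<\infty$, and put $P=P_1+tP_0$. Since $m_j(P_0H)\ge0$, we have $g(PH)<\infty$ for all $t\ge0$. For large $t$, also $PH+H^\top P\succ0$. Hence $\Gamma_{\rm glob}<\infty$.

(b) The upper bound in (8) is (5) with $P=P_0$. For the lower bound, put $\theta=\min_jd_j/(d_j+b_j)<1$. If $\theta=0$, there is nothing to prove.

Otherwise set $K_{jk}=1$ if $a_{jk}>0$, $K_{jk}=-1$ if $a_{kj}>0$, and $K_{jk}=0$ in the remaining cases. As no two followers listen to each other, $K$ is well defined, skew-symmetric and nonzero. We have

$$(HK)_{jk}=(d_j+b_j)K_{jk}-\sum_la_{jl}K_{lk}.$$

For $k=j$, this equals $d_j$. If $j$ and $k$ are adjacent, the sum vanishes because there is no triangle. If they are distinct and not adjacent, the first term vanishes. Thus $|(HK)_{jk}|\le d_j+b_j$ for $k\ne j$. Condition (6) holds, and Lemma 3(a) gives the lower bound.

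Finally, suppose that $d_i/b_i=\alpha$ for all $i$. Then $H\mathbf 1=B\mathbf 1$ gives $\tau=(1+\alpha)\mathbf 1$, so both ends of (8) equal $2\bar\tau-1$. ∎

## Appendix IV. Proof of Corollary 1

For the upper bound, label the leader $0$, set $\tau_0=0$, and put $z_i=\bar\tau-\tau_i\ge0$. By (1), $z_i+1$ is the average of $z$ over the in-neighbors of follower $i$. Each in-neighbor $p$ therefore has $z_p\le2(z_i+1)$. Start from a follower with $z_i=0$ and follow at most $N$ links back to the leader. This gives

$$\bar\tau=z_0\le2+4+\dots+2^N<2^{N+1},$$

and (7) applies.

For the lower bound, let followers $1,\dots,4$ form the directed ring in which $i$ listens to $i-1$ and $1$ listens to $4$. Let $1$ also listen to $5$. Let each follower $i\ge5$ listen to $4$ and to $i+1$, where the index $N+1$ now denotes the leader.

Take $S=\{1,2,3,4\}$. For $i\ge5$, the equations $(Hx)_i=0$ give $x_i=(1-2^{i-N-1})x_4$. Hence $H^{[S]}$ is a directed ring of length four in which only follower $1$ is pinned, with $b_1=2^{4-N}$ and $d_1=2-2^{4-N}$. Lemma 3(b) and (8) give

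$$\Gamma_{\rm loc}\ge1+2d_1/b_1=2^{N-2}-1.\qquad∎$$

## Appendix V. Proof of Theorem 2

Order the components so that $H$, and hence $G$, is block lower triangular. The diagonal blocks of $G$ are the inverses of those of $H$. Since $1\le\Gamma_{\rm loc}\le\Gamma_{\rm glob}$, (ii) implies (i).

*(i) implies (iii).* Choose symmetric $P_n$ with $g(P_nH)\to1$. Then $P_nH=\Xi_n(I+E_n)$, where $\Xi_n$ is positive diagonal and $E_n\to0$. Thus $\Xi_n(I+E_n)G$ is symmetric.

Fix a component $S$, and scale $P_n$ so that the largest diagonal entry of $\Xi_n$ on $S$ is $1$. Along a subsequence, these entries converge to a nonzero vector $\xi\ge0$ with

$$\xi_jG_{jk}=\xi_kG_{kj}\qquad(j,k\in S).$$

Since $G_{SS}>0$, every $\xi_j$ is positive. So $\operatorname{diag}(\xi)H_{SS}^{-1}$ is symmetric, and hence so is $\operatorname{diag}(\xi)H_{SS}$. This is detail balance.

*(iii) implies (ii).* For the $p$-th component, choose a positive diagonal $\Xi_p$ such that $\Xi_pH_{pp}$ is symmetric. Put $\Xi=\operatorname{diag}(\varepsilon^p\Xi_p)$. The diagonal blocks of $\Xi G$ are symmetric. Let $E$ be its strictly lower block part. Then $P=\Xi G+E^\top$ is symmetric, and

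$$PH=\Xi+E^\top H.$$

Block $(p,l)$ of $E^\top$ is $O(\varepsilon^l)$ and vanishes unless $l>p$. Block $(l,q)$ of $H$ vanishes unless $l\ge q$. Hence block $(p,q)$ of $E^\top H$ is $O(\varepsilon^{\max(p+1,q)})$. It follows that

$$\Xi^{-1}PH=I+O(\varepsilon),\qquad \Xi^{-1/2}PH\,\Xi^{-1/2}=I+O(\varepsilon^{1/2}).$$

The first relation gives $g(PH)\to1$. The second gives $PH+H^\top P\succ0$ for small $\varepsilon$. By (4), $\Gamma_{\rm glob}=1$. ∎

## Appendix VI. Proof of Theorem 3

*Part (a).* The lower bound is (8). For the upper bound, use (11) with the natural ordering. For $j<N$, row $j$ of $U$ is a positive multiple of $\mathbf e_j^\top-(1+b)^{-1}\mathbf e_N^\top$. Row $N$ is a positive multiple of $\mathbf e_N^\top$. Thus $g(U)=1+2/b$.

*A row identity.* Let $P$ be symmetric, $C=PH$ and $\pi_j=P_{j1}$. To row $j$ associate the sequence

$$y_1=(1+b)\pi_j,\qquad y_k=P_{jk}\quad(2\le k\le N),\qquad y_{N+1}=\pi_j.$$

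Then $C_{jk}=y_k-y_{k+1}$, so row $j$ of $C$ sums to $b\pi_j$. Let $\ell_j$ and $\rho_j$ be the sums of the positive entries of this row to the left and to the right of the diagonal. Then

$$m_j(C)=b\pi_j-2(\ell_j+\rho_j). \tag{12}$$

By telescoping,

$$y_k-y_l\le\ell_j\quad(k\le l\le j),\qquad y_k-y_l\le\rho_j\quad(j<k\le l). \tag{13}$$

*Part (b).* Let $P$ be locally admissible, so that $1\le g(C)\le\Gamma$. By (12),

$$\pi_j>0,\qquad \ell_j+\rho_j\le b\pi_j/2. \tag{14}$$

Put $t_j=P_{j,j+1}=P_{j+1,j}$ for $2\le j\le N-1$. For $3\le j\le N$, the first inequality in (13) and then (14) give

$$(1+b)\pi_j\le t_{j-1}+\ell_j,\qquad 0<(1+b/2)\pi_j\le t_{j-1}. \tag{15}$$

Let $\nu=1-1/\beta$, so that $(1+b)/\beta=b/2$ and $\nu(1+b)=1+b/2$. By (14) and (15),

$$\rho_j\le\tfrac b2\pi_j-\ell_j\le t_{j-1}/\beta,\qquad \pi_j+\rho_j\le(1+\tfrac b2)\pi_j-\ell_j\le\nu t_{j-1}.$$

For $3\le j\le N-1$, the second inequality in (13) gives $t_j\le\rho_j+\min(\pi_j,P_{jN})$. Applying (13)–(15) to row $N$ gives

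$$P_{jN}=P_{Nj}\le t_{N-1}+\ell_N\le2t_{N-1}.$$

We thus have two recursions for $3\le j\le N-1$:

$$t_j\le\nu t_{j-1},\qquad t_j\le t_{j-1}/\beta+2t_{N-1}. \tag{16}$$

Since $\beta>2$, the second yields $t_j\le\beta^{2-j}t_2+4t_{N-1}$. Choose an integer $n$, depending only on $b$, with $\nu^n\le1/8$. If $N\ge n+3$, the first recursion gives

$$t_{N-1}\le\tfrac18t_{N-1-n}\le\tfrac18\beta^{n+3-N}t_2+\tfrac12t_{N-1}.$$

Hence $t_{N-1}\le\beta^{n+3-N}t_2$. This also holds for $N<n+3$, because $t_{N-1}\le t_2$.

It remains to pass to diagonal entries. Applying (13) and (14) to rows $2$ and $1$ gives

$$t_2\le(1+b/2)\pi_2\le(1+b/2)^2P_{11}.$$

Also $C_{NN}\le\Gamma m_N(C)\le\Gamma b\pi_N$. With (15), this gives

$$P_{NN}=\pi_N+C_{NN}\le\Gamma(1+b)\pi_N\le2\Gamma t_{N-1}.$$

Combining these estimates,

$$\frac{P_{NN}}{P_{11}}\le2(1+b/2)^2\beta^{n+3}\,\Gamma\beta^{-N}. \tag{17}$$

The condition number of $P$ is at least $P_{11}/P_{NN}$, which proves (b).

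*Lower bound in (c).* Let $P$ be globally admissible. Then $PH+H^\top P\succeq0$, so the vector $z=\exp(-H)\mathbf e_N$ satisfies $\|z\|_P^2\le P_{NN}$.

The matrix $(1+b)I-H$ is entrywise nonnegative, and its $(1,N)$ entry is $1$. Its exponential series shows that $z\ge0$ and $z_1\ge\exp(-1-b)$. By the Cauchy–Schwarz inequality and $\pi_j>0$,

$$\sqrt{P_{11}P_{NN}}\ge\mathbf e_1^\top Pz=\sum_j\pi_jz_j\ge\exp(-1-b)\,P_{11}.$$

Thus $P_{NN}/P_{11}\ge\exp(-2-2b)$. Together with (17), this gives $\Gamma\ge c_1\beta^N$ for a suitable $c_1$.

*Upper bound in (c).* Put $\pi_j=\beta^{-j}-\beta^{-N-1}$ for $1\le j\le N+1$. Define a symmetric matrix $\hat P$ by

$$\hat P_{j1}=\hat P_{1j}=\pi_j,\qquad \hat P_{jk}=(1+b)\pi_{\max(j,k)}\quad(j,k\ge2),$$

and let $\hat C=\hat PH$. In row $j$, the sequence $y_k$ is positive, constant for $k\le j$, and decreasing for $j\le k\le N$. Hence $\ell_j=0$ and $\rho_j\le(1+b)\pi_{j+1}$. By (12),

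$$m_j(\hat C)\ge b(\pi_j-\beta\pi_{j+1})=b(\beta-1)\beta^{-N-1}. \tag{18}$$

Moreover, $\hat C$ is upper triangular, with

$$|\hat C_{jk}|\le(1+b)\beta^{-k}\quad(j\le k<N),\qquad |\hat C_{jN}|\le(1+b)\beta^{-j}. \tag{19}$$

With the convention $r_0=r_N$,

$$r^\top Hr=br_1^2+\tfrac12\sum_{i=1}^N(r_i-r_{i-1})^2.$$

The Cauchy–Schwarz inequality along the ring gives $r_k^2\le\beta k\,r^\top Hr$. Since $N$ is adjacent to $1$, it also gives $r_N^2\le\beta\,r^\top Hr$. By (19), we obtain $|r^\top\hat Cr|\le\kappa_b\,r^\top Hr$, where

$$\kappa_b=(1+b)\beta\sum_{k\ge1}(k^2+\sqrt k)\beta^{-k}<\infty.$$

Take $P=\hat P+\kappa_bI$. Then $PH+H^\top P\succeq0$, and (18) remains valid for $PH$ by superadditivity. By (19), the absolute row sums of $PH$ are bounded in terms of $b$ alone. Therefore $g(PH)\le c_2\beta^N$, and (4) completes the proof. ∎
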